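# Underdetermined Source Separation Learned from Mixtures Alone: The Exact Limit of Local Spherical Modeling with a Known Mixing Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum mean square error (MMSE) separator of an underdetermined mixture is normally learned from isolated sources. We determine exactly when it can be learned from mixtures alone. We assume noiseless mixing through a known matrix, and sources that are spherically symmetric over time-frequency neighborhoods of $N$ bins, with arbitrarily dependent magnitudes. This includes the local Gaussian model. One rank condition is necessary and sufficient for identifiability of the MMSE separator, for consistent learning, and for reference-free unbiased estimation of the distortion of smooth separators, the last two under an exponential moment condition. With $I$ channels, a generic complex matrix and $N\le I$, the limit is $2NI-N^2$ sources. For complex Gaussian matrices and separators with a bounded first Fourier moment, we also show that polynomially many recordings suffice up to a fraction $1-O(\sqrt{N/I})$ of this limit.

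## 1 Introduction

Consider $J$ sources observed through $I<J$ channels. We partition the Short-Term Fourier Transform (STFT) plane into $B$ disjoint neighborhoods of $N$ bins. In neighborhood $b$, the mixture is

$$X_b=\sum_{j=1}^J a_j s_{jb}\in\mathbb C^{I\times N},\tag{1}$$

where the row vector $s_{jb}\in\mathbb C^N$ holds the coefficients of source $j$, and $a_j\neq0$ is a column of the known mixing matrix $A$. This matrix is real for instantaneous mixtures and complex for convolutive ones. We treat one neighborhood at a time, so $A$ could also depend on $b$.

Vincent, Arberet and Gribonval [1] modeled the sources as Gaussian with free local variances. They solved the maximum likelihood problem for stereo instantaneous mixtures and obtained up to three nonzero sources per bin. They expected up to $I(I+1)/2$ in general, and suggested studying nongaussian priors. Two issues remain. First, this count is the dimension of a covariance matrix and ignores the small size of the neighborhood. Second, free variances discard all dependence between neighborhoods and between sources. The MMSE separator exploits this dependence, but it is defined by the law of the sources, which are not observed.

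Several methods train separators on mixtures. They rely on remixing independent recordings [2], on overdetermined training data [3], or on fitting a neural local Gaussian model [4]. For *independent* sources, Kotlarski [5] and Rao [6] showed that the mixture law can determine the laws of up to $I(I+1)/2$ sources. For general inverse problems, Stein-type risk estimates miss the error in the null space of $A$ [7]. A symmetry of the signal law transports information outside the row space of $A$, which Tachella, Chen and Davies [8] used to identify low-dimensional signal sets. The closest guarantee that we know is equivariant splitting [9]. Under a rank condition, it recovers the conditional mean given a *part* of the measurement.

In this paper, we characterize when the conditional mean given the *entire* mixture can be learned. We assume no sparsity, and the magnitudes of the sources may be arbitrarily dependent. The only property of the local Gaussian model that we keep is its rotational symmetry. For example, independent uniform phases suffice for three sources in stereo, and for $2I-1$ sources with a generic $I$-channel matrix.

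Section 2 states the characterization and Section 3 proves it. Section 4 obtains polynomial bounds for large random arrays. Section 5 gives the learning algorithm and its finite-sample guarantee, and Section 6 concludes.

## 2 Local spherical modeling and resolvable sources

We call the source law *locally spherical* if, given the magnitudes $r=(|s_{jb}|)_{j,b}$, the vectors $s_{jb}$ are independent and each is uniform on its sphere. The law of $r$ is arbitrary, with finite second moments. For $N=1$, this only says that the phases are independent and uniform given the magnitudes. The local Gaussian model, with any joint law of the variances, is a special case.

We identify $\mathbb C^N$ with $\mathbb R^{2N}$, and $\mathbb C^{I\times N}$ with $\mathbb R^D$, where $D=2NI$ and $\langle T,X\rangle=\Re\,\mathrm{tr}(T^HX)$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. Define the real-linear maps and quadratic forms

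$$L_js=a_js,\qquad L_j^*T=a_j^HT,\qquad P_j=L_jL_j^*,\qquad q_j(T)=\langle T,P_jT\rangle .$$

From now on, the symbol $i$ occurs only in Fourier transforms over these real spaces. Inner products are extended bilinearly to complex arguments.

The *generic rank* of a set of sources is the maximum over $T\in\mathbb R^D$ of the dimension of the real span of their vectors $P_kT$. Source $j$ is *resolvable* if removing it lowers the generic rank of $\{1,\dots,J\}$. This depends only on $A$ and $N$, and can be tested at one random $T$.

Let $\mathbf X=(X_1,\dots,X_B)$ be a recording and $\mathbf S$ its sources. A *separator* for source $j$ is a family $f=(f_b)$ of functions of $\mathbf X$. Its distortion is

$$\mathcal E(f)=\frac1B\sum_b|f_b(\mathbf X)-s_{jb}|^2 .$$

The MMSE separator $f_b^\star=\mathbb E[s_{jb}\mid\mathbf X]$ minimizes $\mathbb E\,\mathcal E(f)$. We say that $f$ has *order* $\rho$ and *norm* at most $\Lambda<\infty$ if

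$$f_b(\mathbf X)=\int e^{i\langle T,X_b\rangle}\mu_b(dT;X_{-b}),\qquad \int(1+|T|)^\rho\,|\mu_b|(dT;X_{-b})\le\Lambda .\tag{2}$$

Here $\mu_b$ is a $\mathbb C^{2N}$-valued measure, which may depend in any measurable way on the other neighborhoods $X_{-b}$. Smooth compactly supported separators have every order. Order 1 is essentially Barron's condition for neural networks [10], imposed on the local variable only.

**Theorem 1.** *For every $A$, $N$, $B$ and $j$, the following are equivalent.*

*(a) Source $j$ is resolvable.*

*(b) Any two locally spherical laws with the same mixture law have the same MMSE separator for source $j$.*

*(c) For every separator $f$ of order $J$, there is a statistic $U_f(\mathbf X)$ such that $\mathbb E\,U_f=\mathbb E\,\mathcal E(f)$ under every locally spherical law with $\mathbb E\,e^{|\mathbf S|}<\infty$.*

*(d) Some rule maps $M$ i.i.d. mixture recordings to a separator whose expected distortion tends to $\mathbb E\,\mathcal E(f^\star)$ as $M\to\infty$, under every locally spherical law with $\mathbb E\,e^{|\mathbf S|}<\infty$.*

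*If (a) fails, then (b), (c) and (d) already fail on a pair of local Gaussian laws whose variances are bounded above and away from zero.*

The next result makes condition (a) explicit.

**Proposition 1.** *Let*

$$J_{\max}=\begin{cases}\ell I-\ell(\ell-1)/2,\quad \ell=\min(2N,I),&\text{for real }A,\\ 2\ell I-\ell^2,\quad \ell=\min(N,I),&\text{for complex }A.\end{cases}\tag{3}$$

*For almost every $A$, all sources are resolvable if $J\le J_{\max}$, and none is if $J>J_{\max}$. For $N=1$ and every $A$, all sources are resolvable if and only if every nonempty set $K$ of columns satisfies $|K|\le 2\,\mathrm{rank}(A_K)-1$.*

*Proof.* As $a$ ranges over $\mathbb C^I$, the vectors $aa^HT$ span $\{\Omega T:\Omega\text{ Hermitian}\}$. This space has dimension $I^2-(I-\mathrm{rank}\,T)^2$. For real $a$, the matrix $\Omega$ is real symmetric, and $\Omega T=0$ means that it annihilates the $2N$ columns of $\Re T$ and $\Im T$. In both cases the largest dimension is $J_{\max}$.

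At a maximizing $T$, we can therefore choose $J_{\max}$ columns with independent vectors $P_kT$. Independence is the nonvanishing of a polynomial in the real coordinates of $A$. Hence, for almost every $A$, every set $K$ has generic rank $\min(|K|,J_{\max})$. This proves the first claim.

Now let $N=1$. Collinear columns violate both conditions, so assume there are none. For generic $T$, the vector $P_kT$ spans the intersection of the real plane $E_k=\mathbb Ca_k$ with the generic hyperplane $\{\Delta:\Im(T^H\Delta)=0\}$. By a theorem of Lovász [11], proved in full in [12], the intersections of subspaces $E_k$ with a generic hyperplane span a space of dimension

$$\min_{\text{partitions}}\ \sum_{\text{parts }K}\Big(\dim\sum_{k\in K}E_k-1\Big).$$

Here each summand equals $2\,\mathrm{rank}(A_K)-1$, which is 1 for a singleton. So the minimum equals $J$ exactly under the stated inequalities. ∎

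The count $I(I+1)/2$ of [1] is thus reached for generic real matrices exactly when $2N\ge I$. For generic complex matrices it rises to $I^2$ when $N\ge I$. The real count in (3) also appears in the existence theory of maximum likelihood estimates for concentration models [13].

## 3 Reference-free estimation of the distortion

In Lemmas 1 to 4 we consider one neighborhood and drop the index $b$. Suppose that the magnitudes are fixed, or that the sources are locally Gaussian with bounded variances. Then

$$\mathbb E\,e^{i\sum_k\langle\xi_k,s_k\rangle}=F(|\xi_1|^2,\dots,|\xi_J|^2)\tag{4}$$

for an entire function $F$ that is real on real arguments. In the first case, $F$ is a product of Bessel-type series. In the second, it is a Laplace transform of the law of the variances.

Write $q=(q_k)_k$ and $g_k(T)=-2\,\partial_kF(q(T))$. Let $\Pi_T$ be the orthogonal projector onto

$$Z(T)=\{\Delta\in\mathbb R^D:\langle\Delta,P_kT\rangle=0\text{ for all }k\}.$$

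**Lemma 1.** *For all $T\in\mathbb R^D$,*

$$\mathbb E[s_je^{i\langle T,X\rangle}]=i\,g_jL_j^*T,\qquad \mathbb E[Xe^{i\langle T,X\rangle}]=i\sum_kg_kP_kT,\tag{5}$$

$$\mathbb E[(\Pi_TX)(\Pi_TX)^\top e^{i\langle T,X\rangle}]=\Pi_T\Big(\sum_kg_kP_k\Big)\Pi_T .\tag{6}$$

*Proof.* Differentiate (4) in $\xi_j$ and set $\xi_k=L_k^*T$ for all $k$. This gives the first identity. Applying $L_j$ and summing over $j$ gives the second.

For $\Delta\in Z(T)$ we have $q(T+t\Delta)=q(T)+t^2q(\Delta)$. Differentiating $\mathbb E\,e^{i\langle T+t\Delta,X\rangle}=F(q(T)+t^2q(\Delta))$ twice at $t=0$ yields $\mathbb E[\langle\Delta,X\rangle^2e^{i\langle T,X\rangle}]=\sum_kg_kq_k(\Delta)$. Polarization gives (6). ∎

At each $T$, every source thus contributes a single unknown scalar, while the mixture supplies up to $D$ equations.

**Lemma 2.** *Let $j$ be resolvable. There are a nonzero real homogeneous polynomial $\delta(T)$ of degree $n\le J$, and a polynomial $\delta(T;x)$, linear in $x$ and of degree $n-1$ in $T$, such that for all $T\in\mathbb C^D$*

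$$\delta(T)\,\mathbb E[s_je^{i\langle T,X\rangle}]=L_j^*T\ \mathbb E[\delta(T;X)e^{i\langle T,X\rangle}].\tag{7}$$

*These polynomials depend only on $A$, $N$ and $j$.*

*Proof.* Let $n$ be the generic rank, and let $\delta(T)$ be an $n\times n$ minor of $[P_1T,\dots,P_JT]$ that is not identically zero. The columns other than $j$ always have rank at most $n-1$, so this minor involves column $j$.

Let $\delta(T;x)$ be the same minor with $x$ in place of $P_jT$. Then $\delta(T;P_jT)=\delta(T)$, and the same rank bound gives $\delta(T;P_kT)=0$ for $k\neq j$. Applying $\delta(T;\cdot)$ to the second identity in (5) gives $i\,g_j\delta(T)$. This proves (7) for real $T$, and both sides are entire. ∎

For example, take Kotlarski's configuration $x_1=s_1+s_3$, $x_2=s_2+s_3$ with $N=1$ and $T=(t_1,t_2)$. Let $\wedge$ denote the determinant in $\mathbb R^2$. After canceling a common factor, the identity reads

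$$(t_1\wedge t_2)\,\mathbb E[s_3e^{i\langle T,X\rangle}]=(t_1+t_2)\,\mathbb E[(t_1\wedge x_1)e^{i\langle T,X\rangle}].$$

Dividing by $\delta(T)$ is unstable near its zeros. We need instead a *kernel*: a Borel function $k(T,x)\in\mathbb C^{2N}$ such that, for all real $T$ and all fixed magnitudes,

$$\mathbb E[k(T,X)e^{i\langle T,X\rangle}]=\mathbb E[s_je^{i\langle T,X\rangle}].\tag{8}$$

We construct one by the circle averaging used in explicit proofs of the Malgrange–Ehrenpreis theorem [14, 15].

**Lemma 3.** *If $j$ is resolvable, there is a kernel with $|k(T,x)|\le C(1+|T|)^J\,|x|\,e^{|x|/(4\|A\|)}$, where $C$ depends only on $A$ and $N$.*

*Proof.* Choose a real $\Theta$ with $\delta(\Theta)\ne0$ and $|\Theta|\le1/(4\|A\|)$. Put $T_z=T+z\Theta$. Then $\delta(T_z)=\sum_{l=0}^nc_lz^l$, with real $c_l$ and $c_n=\delta(\Theta)$. On the unit circle, $z^n\overline{\delta(T_z)}$ equals the polynomial $\sum_lc_lz^{n-l}$, whose value at 0 is $\delta(\Theta)$. With $z=e^{i\theta}$, the mean value property gives

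$$\delta(\Theta)\,\mathbb E[s_je^{i\langle T,X\rangle}]=\int_0^{2\pi}z^n\,\overline{\delta(T_z)}\ \mathbb E[s_je^{i\langle T_z,X\rangle}]\,\frac{d\theta}{2\pi}.$$

We substitute (7), which is possible except at finitely many $z$. This yields (8) with

$$k(T,x)=\frac1{\delta(\Theta)}\int_0^{2\pi}z^n\,\frac{\overline{\delta(T_z)}}{\delta(T_z)}\ \delta(T_z;x)\,e^{iz\langle\Theta,x\rangle}\,L_j^*T_z\,\frac{d\theta}{2\pi}.\tag{9}$$

The ratio has modulus one, and the bound follows. ∎

**Lemma 4.** *If $j$ is not resolvable, there are two local Gaussian laws with variances in $[4,8]$ that have the same law of $X$ and different functions $\mathbb E[s_j\mid X]$.*

*Proof.* The gradient of $q_k$ is $2P_kT$. By the Jacobian criterion, real polynomials are algebraically independent exactly when their gradients are linearly independent at some point. Since $j$ is not resolvable, there is a set $K\not\ni j$ such that $(q_k)_{k\in K}$ is algebraically independent and becomes dependent when $q_j$ is added.

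Among the nonzero polynomials $p$ in the variables $(y_k)_{k\in K\cup\{j\}}$ with $p\circ q\equiv0$, choose one of least degree in $y_j$. That degree is positive. By minimality, $(\partial_jp)\circ q\not\equiv0$. Also $p(0)=p(q(0))=0$.

Let $h\ge0$ be a nonzero smooth function with compact support in $(1,2)^J$, and set $\tilde h(y)=\int e^{-\langle v,y\rangle}h(v)\,dv>0$. Integration by parts gives

$$\int e^{-\langle v,y\rangle}\,p(\partial)h(v)\,dv=p(y)\,\tilde h(y).$$

For small $\varepsilon>0$, the functions $1\pm\varepsilon\,p(\partial)h$ are therefore probability densities on $[1,2]^J$. Draw $v$ from either density, and give source $k$ circular Gaussian coefficients of variance $4v_k$. Then (4) holds with $F_\pm(y)=\mathbb E_\pm e^{-\langle v,y\rangle}$, and $F_+-F_-=2\varepsilon\,p\,\tilde h$.

This difference vanishes at every $q(T)$, so the two mixture laws agree. On the other hand, (5) gives

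$$(\mathbb E_+-\mathbb E_-)[s_je^{i\langle T,X\rangle}]=-4i\varepsilon\,\partial_jp(q(T))\,\tilde h(q(T))\,L_j^*T,$$

which is nonzero for generic $T$. Hence the conditional means differ. ∎

For four real stereo directions, $p$ can be taken linear, and we recover the nonuniqueness in Lemma 4 of [1]. In general the obstruction is nonlinear. It persists when the covariance matrix determines the variances uniquely.

*Proof of Theorem 1.* Assume (a). Given $r$, neighborhood $b$ is independent of $X_{-b}$. We may therefore multiply (7) by $\mathbb E[e^{i\langle T',X_{-b}\rangle}\mid r]$ and average over $r$. The mixture law then determines $\mathbb E[s_{jb}\,e^{i\langle T,X_b\rangle+i\langle T',X_{-b}\rangle}]$ wherever $\delta(T)\ne0$, and hence everywhere by continuity. This function is the Fourier transform of the measure $f_b^\star\,d\mathbb P_{\mathbf X}$, which proves (b).

For a separator of the form (2), define the *score*

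$$V_f=\frac1B\sum_b\Big(|f_b(\mathbf X)|^2-2\,\Re\!\int e^{i\langle T,X_b\rangle}\big\langle k(T,X_b),\mu_b(dT;X_{-b})\big\rangle\Big).\tag{10}$$

Condition term $b$ on $r$ and $X_{-b}$. Then $X_b$ is bounded, so Fubini's theorem and (8) give

$$\mathbb E[V_f\mid r]=\mathbb E[\mathcal E(f)\mid r]-\frac1B\sum_br_{jb}^2 .\tag{11}$$

By (a), $P_j$ is not in the span of the other $P_k$. So some symmetric matrix $W_0$ satisfies $\mathrm{tr}(W_0P_k)=2N\cdot\mathbf 1_{k=j}$. Since $\mathbb E[X_bX_b^\top\mid r]=\sum_kr_{kb}^2P_k/(2N)$, the statistic

$$U_f=V_f+\frac1B\sum_b\langle X_b,W_0X_b\rangle$$

is conditionally unbiased. Lemma 3 gives $U_f^2\le C_f\,e^{|\mathbf S|}$, with $C_f$ independent of the law. This proves (c).

Next, take smooth compactly supported separators $f^{(1)},f^{(2)},\dots$ that are uniformly dense among the continuous compactly supported ones. They are dense in $L^2$ of every probability law. Choose $l_M\to\infty$ with $\sum_{l\le l_M}C_{f^{(l)}}=o(M)$, and minimize the empirical mean of $U_{f^{(l)}}$ over $l\le l_M$. The expected largest error of these means is at most

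$$\Big(\frac{\mathbb E\,e^{|\mathbf S|}}M\sum_{l\le l_M}C_{f^{(l)}}\Big)^{1/2},$$

which tends to 0. This proves (d).

Finally, suppose that (a) fails. Use the laws of Lemma 4 independently in all neighborhoods. Their MMSE separators $f^+$ and $f^-$ differ, so (b) fails. If (c) held, then $\mathbb E\,\mathcal E(f)-\mathbb E\,\mathcal E(0)$ would agree under the two laws for all smooth compactly supported $f$. This would force $f^+=f^-$. The output of any learning rule has the same distribution under both laws. For every $M$, its two excess distortions therefore sum to at least $\frac1{2B}\sum_b\mathbb E|f_b^+-f_b^-|^2>0$, so (d) fails. ∎

## 4 Polynomially bounded kernels for large arrays

The kernel (9) does not depend on the length of the recording. However, it requires up to $J$ derivatives of the separator, and we have no polynomial bound on its constant. We now remove both defects for random complex matrices, almost up to the limit $2NI-N^2$.

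**Theorem 2.** *Let $A$ have independent circular complex Gaussian entries of variance $1/I$, and assume*

$$I<J\le 2NI-80N\sqrt{NI}.$$

*With probability at least $1-e^{-I/2}$, every source has a kernel that is a quadratic polynomial in $x$ and satisfies*

$$|k(T,x)|\le I^{14}\big(|x|+|T|\,|x|^2\big)\qquad\text{for all }T,x.$$

*It can be evaluated with polynomially many arithmetic operations.*

The difficulty is uniformity in $T$, since the linear system (5) for $(g_k)$ is singular at some $T$. We show that (6) always supplies the missing information. This parallels second-order rigidity of frameworks [16], where $Z(T)$ is the space of infinitesimal motions.

Put $m=\lceil9\sqrt{NI}\rceil$. The hypothesis implies

$$I>1600N,\qquad 4m<I,\qquad J\le D-8Nm,\qquad D\le I^2.$$

**Lemma 5.** *Except with probability $Je^{-I}+I^{-I/2}$, every column has norm at most 2 and lies at distance at least $I^{-2}$ from the complex span of any $2m-1$ other columns.*

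*Proof.* Chernoff's bound gives $\mathbb P(|a_j|>2)\le2^Ie^{-2I}\le e^{-I}$. A column has at least $I/2$ independent coordinates orthogonal to $2m-1$ given other columns. Each has modulus below $I^{-2}$ with probability at most $I^{-3}$. There are at most $J^{2m}\le I^I$ choices of columns, and $I^I\,I^{-3I/2}=I^{-I/2}$. ∎

**Lemma 6.** *Let $K$ be a set of $m$ columns, and let $Y\subset\mathbb R^D$ be a subspace of dimension $4Nm$ that is independent of $A_K$. Except with probability $I^{-m^2}$, $Y$ contains a subspace of dimension $m+1$ on which $|A_K^H\Delta|\ge I^{-4}|\Delta|$.*

*Proof.* Let $\pi_\nu:Y\to\mathbb C^I$ extract column $\nu$. We have $\sum_\nu|\pi_\nu|^2=4Nm$, so $|\pi_\nu|^2\ge4m$ for some $\nu$. This real-linear map has at most $2I$ nonzero singular values, all at most 1. Hence at least $4m-1$ of them are at least $(2I)^{-1/2}$.

The corresponding real subspace of $\mathbb C^I$ contains $2m$ vectors $y_l$ that are orthonormal over $\mathbb C$. Indeed, they can be chosen one at a time, and each choice removes at most two real dimensions. They have preimages $\Delta_l\in Y$ with $|\Delta_l|\le\sqrt{2I}$.

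The map $\Gamma:c\mapsto A_K^H\sum_lc_ly_l$, from $\mathbb R^{2m}$ to $\mathbb C^m\cong\mathbb R^{2m}$, has independent $\mathcal N(0,1/(2I))$ entries. Suppose that its $(m+1)$-th largest singular value is below $t=I^{-3}$. Then $\|\Gamma-\Gamma_0\|<t$ for some $\Gamma_0$ of rank at most $m$.

Among the columns of $\Gamma_0$, choose a basis of maximal volume. By Cramer's rule, the other columns have coefficients of modulus at most 1 in this basis. Consequently, for some set of $m$ columns of $\Gamma$, each of the other $m$ columns lies within $(m+1)t$ of their span.

For a given set, this constrains $m^2$ independent Gaussian coordinates. Each constraint has probability at most $2(m+1)t\sqrt{I/\pi}\le I^{-3/2}$. The total probability is at most $4^mI^{-3m^2/2}\le I^{-m^2}$.

Outside this event, $|\Gamma c|\ge I^{-3}|c|$ on a subspace of dimension $m+1$. The injective map $c\mapsto\Delta=\sum_lc_l\Delta_l$ satisfies $|\Delta|\le\sqrt{4mI}\,|c|\le I|c|$ and $|A_K^H\Delta|\ge|\Gamma c|$. ∎

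**Lemma 7.** *Outside the exceptional event of Lemma 5 and a further event of probability $I^{-D}$, the following holds. For every $T\in\mathbb R^D$ and every $\omega\in\mathbb R^J$ whose $2m$-th largest modulus equals 1, there is a unit vector $\Delta\in Z(T)$ with*

$$\Big|\sum_k\omega_kq_k(\Delta)\Big|\ge\tau:=I^{-9}.$$

*Proof.* Replacing $\omega$ by $-\omega$ if necessary, split the indexes of its $2m$ largest moduli into sets $K$ and $K'$ of size $m$, with $\omega_k\ge1$ on $K$. On the remaining set $O$ we have $|\omega_k|\le1$. There are at most $3^J\le I^D$ such partitions. We fix one and condition on the columns outside $K$. Define

$$Y(T)=\{\Delta:\ A_{K'}^H\Delta=0,\ \ \langle\Delta,P_kT\rangle=0\text{ for }k\in O\}.$$

This space does not depend on $A_K$, and its dimension is at least $D-2Nm-J\ge6Nm$. Put $\eta=I^{-12}$.

*Step 1: a net of subspaces.* The map $T\mapsto Y(T)$ is discontinuous, so we discretize its image. Select a maximal generically independent subset of the real equations defining $Y(T)$, with matrix $C(T)$. On the dense set $\mathcal T=\{T:\det CC^\top>0\}$, the projector onto $Y(T)$ is

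$$\Pi(T)=\mathrm{Id}-C^\top(CC^\top)^{-1}C .$$

Its entries lie in $[-1,1]$. They are ratios of polynomials of degree at most $2D$, with common denominator $\det CC^\top$.

Compare each entry with each point of a grid of mesh $\eta/D$. The outcomes are the signs of at most $3D^3/\eta$ polynomials of degree at most $2D$. Two projectors with the same signs are within $\eta$ in operator norm.

Now $p\ge D$ polynomials of degree at most $d$ in $D\ge2$ variables have at most $(50dp/D)^D$ sign patterns [17, Theorem 6.2.1]. So the spaces $Y(T)$, $T\in\mathcal T$, have an $\eta$-net of size at most $(300D^3/\eta)^D\le I^{19D}$. We also take a grid of mesh $\eta$ in $[-1,1]^O$, of size at most $I^{13D}$.

*Step 2: the good event.* For each space $Y'$ in the net and each grid point $\omega'$, diagonalize the form $Q'=\sum_{k\in O}\omega_k'q_k$ on $Y'$. Since $\dim Y'\ge6Nm$, at least one of the following holds:

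(i) $Q'(\Delta)\le-2\tau|\Delta|^2$ on a subspace of dimension $2Nm+1$;

(ii) $Q'(\Delta)\ge-2\tau|\Delta|^2$ on a subspace of dimension $4Nm$.

In case (ii), apply Lemma 6 to this subspace, which is independent of $A_K$. Since $m^2\ge40D$, the total failure probability over all partitions and net points is at most $I^{33D-m^2}\le I^{-D}$. Assume from now on that no failure occurs and that the conclusion of Lemma 5 holds.

*Step 3: construction of $\Delta$.* Let $T\in\mathcal T$. Choose $Y'$ and $\omega'$ approximating $Y(T)$ and $(\omega_k)_{k\in O}$. For any unit vector $\Delta'\in Y'$, the vector $\Delta=\Pi(T)\Delta'$ belongs to $Y(T)$ and satisfies $|\Delta|\le1$ and $|\Delta-\Delta'|\le\eta$. Since $\|P_k\|\le4$,

$$\Big|\sum_{k\in O}\omega_kq_k(\Delta)-Q'(\Delta')\Big|\le12J\eta\le\tau .$$

The sources in $K'$ contribute nothing to the form, because $A_{K'}^H\Delta=0$.

In case (i), we can choose $\Delta'$ in the given subspace so that $A_K^H\Delta=0$, since these are $2Nm$ real linear conditions. Then $\Delta\in Z(T)$ and $\sum_k\omega_kq_k(\Delta)\le-\tau$.

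In case (ii), we can choose $\Delta'$ in the subspace from Lemma 6 so that $\langle\Delta,P_kT\rangle=0$ for $k\in K$, since these are only $m$ conditions. Again $\Delta\in Z(T)$. Moreover, $|A_K^H\Delta|\ge I^{-4}-2\sqrt m\,\eta\ge I^{-4}/2$. As $\omega_k\ge1$ on $K$,

$$\sum_k\omega_kq_k(\Delta)\ge I^{-8}/4-3\tau\ge\tau .$$

In both cases, normalizing $\Delta$ preserves the inequality. Finally, any $T\notin\mathcal T$ is a limit of points of $\mathcal T$. A limit point of the corresponding unit vectors lies in $Z(T)$ and satisfies the same inequality. ∎

*Proof of Theorem 2.* The exceptional events have total probability at most $e^{-I/2}$. Assume that neither occurs. Fix $T$ and $\omega\in\mathbb R^J$, and put $\Omega=\sum_k\omega_kP_k$. Let $\lambda$ be the $2m$-th largest modulus in $\omega$. By Lemma 7 and homogeneity,

$$\lambda\le I^9\,|\Pi_T\Omega\Pi_T| .$$

Each index $k$ outside the $2m$ largest satisfies $|\omega_k|\,|L_k^*T|\le2\lambda|T|$. Together, these indexes contribute at most $4J\lambda|T|$ to $|\Omega T|$. For an index among the $2m$ largest, project the columns of $\Omega T$ orthogonally to the other $2m-1$ corresponding columns of $A$. Lemma 5 then gives

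$$|\omega_k|\,|L_k^*T|\le I^2\big(|\Omega T|+4J\lambda|T|\big).$$

Thus, for every $j$,

$$|\omega_j|\,|L_j^*T|\le I^{14}\Big(|\Omega T|^2+|T|^2\,|\Pi_T\Omega\Pi_T|^2\Big)^{1/2}.$$

This holds for all $\omega$. By duality, the linear system

$$\langle u,P_kT\rangle+|T|\,\mathrm{tr}(W\Pi_TP_k\Pi_T)=|L_j^*T|\cdot\mathbf 1_{k=j},\qquad k=1,\dots,J,\tag{12}$$

has a solution $(u,W)$, with $W$ symmetric, of norm at most $I^{14}$. Take the solution of least norm, which is a Borel function of $T$, and set

$$k(T,x)=\Big(\langle u,x\rangle+i\,|T|\,\langle\Pi_Tx,W\Pi_Tx\rangle\Big)\frac{L_j^*T}{|L_j^*T|},\tag{13}$$

with $k=0$ if $L_j^*T=0$. By (5), (6) and (12), we get $\mathbb E[k(T,X)e^{i\langle T,X\rangle}]=i\,g_jL_j^*T$, which is (8). The stated bound follows from (13). Computing $\Pi_T$ and solving (12) require only linear algebra in polynomial dimension. ∎

## 5 Learning algorithm and performance guarantees

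Let $\mathcal F$ be a finite class of separators for a resolvable source, for instance networks with quantized weights.

**Algorithm 1**

1. Compute a kernel from $A$, using (9), or using (13) in the setting of Theorem 2.
2. For each $f\in\mathcal F$, evaluate the score (10) and average it over the available mixtures.
3. Return a separator $\hat f$ with the smallest average.

For a network whose hidden units are cosines of linear functions of $X_b$, the integral in (10) is a finite sum over the units.

**Theorem 3.** *Let the sources be locally spherical, with $|X_b|\le1$ almost surely. Suppose that $|k(T,x)|\le\kappa(1+|T|)^\rho$ for $|x|\le1$, and that every $f\in\mathcal F$ has order $\rho$ and norm at most $\Lambda$. Put $G=\Lambda^2+2\kappa\Lambda$. Each of the following holds with probability at least $1-\alpha$.*

*(i) With $M$ i.i.d. recordings, the expected distortion of $\hat f$ on a new recording exceeds the minimum over $\mathcal F$ by at most*

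$$G\sqrt{8\log(2|\mathcal F|/\alpha)/M}.$$

*(ii) With a single recording, suppose that each $X_b$ enters at most $w$ of the $B$ terms of (10). Then the function $f\mapsto\mathbb E[\mathcal E(f)\mid r]$, evaluated at $\hat f$, exceeds its minimum over $\mathcal F$ by at most*

$$wG\sqrt{8\log(2|\mathcal F|/\alpha)/B}.$$

*One may take $\rho=J$ and $\kappa=\kappa(A,N)$ for any resolvable source. On the event of Theorem 2, one may take $\rho=1$ and $\kappa=I^{14}$.*

*Proof.* Each term of (10) is bounded by $G$. By (11), the mean of the score equals the relevant distortion up to a quantity that does not depend on $f$.

In (i), Hoeffding's inequality bounds the probability of a deviation larger than $t$ by $2e^{-Mt^2/(2G^2)}$. In (ii), the $X_b$ are independent given $r$, and changing one of them changes $V_f$ by at most $2wG/B$. McDiarmid's inequality then gives the bound $2e^{-Bt^2/(2w^2G^2)}$.

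Take a union bound over $\mathcal F$. The excess distortion of a minimizer is at most twice the largest deviation. The last claim follows from Lemma 3 and Theorem 2. ∎

Part (i) has the usual dependence on $M$ and $|\mathcal F|$ of supervised learning with a bounded loss. Part (ii) holds for deterministic magnitudes too. It allows a separator with a limited receptive field to be selected on the very recording that is to be separated.

## 6 Conclusion

For noiseless mixtures of locally spherical sources through a known matrix, one rank condition decides whether the MMSE separator can be learned without isolated sources. The generic limit (3) depends on the neighborhood size and is the same for Gaussian and nongaussian local models. For large complex Gaussian arrays with $N=o(I)$, separators of order 1 can be learned from polynomially many recordings up to a fraction $1-o(1)$ of this limit.

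Several questions remain open. Theorem 2 has large constants and is not proved for real matrices. The gap in Lemma 4 is positive, but we have not quantified it. Minimizing the score over a neural class is a nonconvex problem, as in supervised training. Errors in $A$, sensor noise and the phase dependence caused by overlapping STFT windows are outside our model, and we have not evaluated the method experimentally.
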